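\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}

\begin{document}
\title{Instance-sensitive and QRAM-free quantum algorithms for maximum witnesses of Boolean matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kowaluk and Lingas compute the maximum witnesses of the product of two Boolean $n\times n$ matrices in quantum time $n^{2+\lambda/2+o(1)}$, where $\omega(1,\lambda,1)=1+1.5\lambda$. Their algorithm uses quantum random access memory (QRAM). With the 2026 bounds on rectangular matrix multiplication, its exponent is at most $2+\sqrt2/4<2.3536$. We strengthen their theorem in two directions.

First, let $\nu\le n^2$ be the size of the largest partial Latin square contained in the matrix of maximum witnesses. If $\nu=O(n^{2-\delta})$, where $0\le\delta\le1/2$, we solve the problem with QRAM in $O(n^{\varphi(\delta)+\epsilon})$ time for every $\epsilon>0$, where $\varphi(\delta)=2+(\sqrt{2+\delta^2}-\delta)/4$. This exponent decreases from $2+\sqrt2/4$ to $9/4$. The input and the product may both be dense, and $\nu$ need not be known.

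Second, we attain the exponent $2+\lambda/2$ on every input without QRAM. In this model we also attain the exponent $\varphi(\delta)$ if one input matrix has $O(n^{2-\delta})$ ones, or if an entry has $O(n^{1-2\delta})$ witnesses on average.

We do not lower the worst-case exponent. The inputs on which our first bound gives no polynomial gain encode ordered Ruzsa--Szemer\'edi graphs with $n$ matchings and $n^{2-o(1)}$ edges.
\end{abstract}

\section{Introduction}

Let $C$ be the Boolean product of Boolean $n\times n$ matrices $A$ and $B$. An index $k$ with $A[i,k]=B[k,j]=1$ is a {\em witness} for $C[i,j]$. The {\em maximum witness problem} (MW) asks for the largest witness $W[i,j]$ of every non-zero entry $C[i,j]$.

Czumaj, Kowaluk and Lingas introduced MW as a tool for finding lowest common ancestors in dags \cite{CKL}. It is equivalent to the all-pairs bottleneck paths problem in vertex-weighted graphs \cite{SYZ}, and it yields a heaviest triangle through each edge of such a graph \cite{VWY}. The bound $\omega\le9/4$ \cite{OAI} and its rectangular extension \cite{ABZ,Uzn} bring the running time of the algorithm in \cite{CKL} down to $n^{5/2+o(1)}$. Alman, Nogler and Vassilevska Williams have recently reached $O(n^{2.4998668})$ time classically \cite{ANV}.

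To our knowledge, the fastest quantum algorithm for MW is that of Kowaluk and Lingas \cite{KL}. It cuts the range of indices into strips of length $\ell$ and finds the strip of each maximum witness by matrix multiplication. It then runs one quantum search per entry. Let $M(n,\ell)$ be the time needed to multiply a Boolean $n\times\ell$ matrix by a Boolean $\ell\times n$ matrix. The algorithm takes
\begin{equation}\label{eq:old}
\tilde O\big((n/\ell)M(n,\ell)+n^2\sqrt\ell\big)
\end{equation}
time in the QRAM model. The best choice of $\ell$ gives the main theorem of \cite{KL}, namely the exponent $2+\lambda/2$ with $\omega(1,\lambda,1)=1+1.5\lambda$. The numerical value in \cite{KL} is $2.434$. Substituting the bounds of \cite{ABZ,Uzn} gives $2+\sqrt2/4<2.3536$, and we compare our results with this updated value.

Our main result replaces the second term of (\ref{eq:old}) by one that is never larger. Call a set of non-zero entries {\em Latin} if no two of them in a common row or a common column have the same maximum witness. Let $\nu$ be the largest size of a Latin set, and let $s$ be the number of non-zero entries of $C$. Thus $\nu\le s\le n^2$. We solve MW in the QRAM model in time
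\begin{equation}\label{eq:new}
\tilde O\Big(\min_\ell\big\{(n/\ell)M(n,\ell)+\sqrt{\ell s\nu}\big\}\Big).
\end{equation}
If $s\nu=O(n^{4-\delta})$ and $0\le\delta\le1/2$, the exponent in (\ref{eq:new}) is at most
\[
\varphi(\delta)=2+\frac{\sqrt{2+\delta^2}-\delta}{4}.
\]
Some values, rounded up, are as follows.
\begin{center}
\begin{tabular}{c|@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
$\delta$ & $0$ & $1/10$ & $1/4$ & $1/3$ & $1/2$\\ \hline
$\varphi(\delta)\ $ & $2.3536$ & $2.3295$ & $2.2966$ & $2.2800$ & $2.25$
\end{tabular}
\end{center}
For $\nu=O(n^{3/2})$ we thus match the best known exponent of Boolean matrix multiplication. Moreover, for every fixed $\delta>0$ our exponent is smaller than $2+\lambda/2$, whatever the true exponents of matrix multiplication turn out to be.

The parameter $\nu$ depends on the output, and it can be small when $A$, $B$ and $C$ are all dense. The algorithm therefore has to discover which ones of the input matter. It guesses each maximum witness from those already found in the same row or column, and it uses quantum search to locate the first wrong guess. The wrongly guessed entries form a Latin set. Searching for the first wrong guess is an idea from quantum query complexity, due to Kothari \cite{Kot} and to Lin and Lin \cite{LL}. Here the guesses must also be cheap in time. We achieve this by refining the strips separately for each row and column, in a way reminiscent of the row balancing of Duan and Pettie \cite{DP}.

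Our second result removes the QRAM assumption, whose physical cost is disputed \cite{JR}. Let $a_k$ and $b_k$ be the numbers of ones in the $k$-th column of $A$ and in the $k$-th row of $B$, and let $\mu=\sum_k\min\{a_k,b_k\}\le n^2$. We solve MW with classically controlled elementary quantum gates in $\tilde O((n/\ell)M(n,\ell)+n\sqrt{\ell\mu})$ time. Hence the bound (\ref{eq:old}) holds for every input in this weaker model. The removal of QRAM itself is an application of the parallel look-up circuit of Beals et al.\ \cite{BBG}. The dependence on $\mu$ comes from our refinement of the strips.

Neither result lowers the exponent $2+\lambda/2$ in the worst case, since there are inputs with $\nu=n^{2-o(1)}$.

\subsection{Organization}
Section 2 fixes the models and lists the facts that we use. Section 3 describes the refinement of the strips. Section 4 contains the main algorithm and a discussion of $\nu$. Section 5 gives the algorithm without QRAM, and Section 6 gives applications. Section 7 states what remains open.

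\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $D^t$ for the transpose of $D$. The notation $\tilde O(\ )$ hides factors polylogarithmic in $n$. By padding with zeros, we assume that $n$ is a power of two. The parameter $\ell\le n$ is always a power of two. A {\em dyadic interval} is a set $\{(p-1)d+1,\dots,pd\}\subseteq[n]$, where $d$ is a power of two. The dyadic intervals of length $\ell$ are the {\em strips}. The strip of a non-zero entry is the one that contains its maximum witness.

We identify the entry $C[i,j]$ with the pair $(i,j)$. For $E\subseteq[n]^2$, we denote by $\nu(E)$ the largest size of a Latin set contained in $E$. Thus $\nu=\nu([n]^2)$.

The exponent of multiplying an $n\times n^r$ matrix by an $n^r\times n$ matrix over the rationals is denoted by $\omega(1,r,1)$. We assume that $M(n,\ell)\ge n^2$. As usual, for each fixed $\epsilon>0$ we may take $M(n,\ell)=O(n^{\omega(1,\log_n\ell,1)+\epsilon})$ for all $\ell\le n$.

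\begin{fact}[\cite{ABZ}, Theorem 1.2; \cite{Uzn}]\label{fact:rect}
For $1/2\le r\le1$, we have $\omega(1,r,1)\le1+r+\frac1{4r}$.
\end{fact}

\begin{fact}[\cite{LR}]\label{fact:convex}
The function $r\mapsto\omega(1,r,1)$ is convex.
\end{fact}

In the {\em gate model}, a classical random access machine applies elementary gates and measurements to qubits of its choice, each at unit cost. In the {\em QRAM model}, which is the model of \cite{KL}, the input and the classical tables built by the algorithm can in addition be read in superposition at unit cost.

An algorithm solves a problem in time $T$ {\em almost certainly} if, for any constant $c$ chosen in advance, it stops within time $T$ with an entirely correct output with probability at least $1-n^{-c}$.

\begin{fact}[\cite{DH}]\label{fact:dh}
Suppose that each value in a table of $N\le n^{O(1)}$ integers can be evaluated in $\tilde O(1)$ time in the QRAM model. Then a position of the maximum can be found in $\tilde O(\sqrt N)$ time almost certainly.
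\end{fact}

The next two facts are needed only in Section 5.

\begin{fact}[\cite{BBHT}, Lemma 2]\label{fact:bbht}
Suppose that at least one of $D\ge2$ positions is marked. Apply to the uniform superposition a number of Grover iterations drawn uniformly from $\{0,\dots,\lceil\sqrt D\rceil-1\}$. Then a measurement returns a marked position with probability at least $1/4$.
\end{fact}

\begin{fact}[\cite{BBG}, Section 4]\label{fact:lookup}
For words $x_u,y_u$ of $O(\log N)$ bits and addresses $p_u\in[N]$, where $u\in[N]$, the parallel look-up
\[
|p\rangle|y_1,\dots,y_N\rangle|x\rangle\ \mapsto\
|p\rangle|y_1\oplus x_{p_1},\dots,y_N\oplus x_{p_N}\rangle|x\rangle
\]
is implemented by an explicit circuit of $N\log^{O(1)}N$ elementary gates, built from a sorting network.
\end{fact}

\section{Localizing maximum witnesses by rectangular matrix multiplication}

A {\em row cell} is a pair $(i,P)$, where $i\in[n]$ and $P$ is a dyadic interval of length at most $\ell$. Its {\em length} is $|P|$. A non-zero entry $(i,j)$ {\em lies in} $(i,P)$ if $W[i,j]\in P$.

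The algorithms in \cite{CKL,KL} evaluate the $n^2/\ell$ row cells of length $\ell$. Equally many shorter cells can be evaluated at the same cost, however they are distributed.

\begin{lemma}\label{lem:pack}
Let $F$ be a set of at most $n^2/\ell$ row cells of a common length $d$. The bits $\bigvee_{k\in P}A[i,k]\wedge B[k,j]$, for all $(i,P)\in F$ and $j\in[n]$, can be computed classically in $\tilde O((n/\ell)M(n,\ell))$ time.
\end{lemma}
\begin{proof}
Let $t=\ell/d$. There are $tn/\ell$ dyadic intervals of length $d$. For each of them, divide the cells of $F$ with this interval into bundles of $n/t$ cells, allowing one smaller bundle. The total number of bundles is at most $|F|t/n+tn/\ell\le2tn/\ell$.

After padding with zero rows, the bits for one bundle form the product of an $(n/t)\times d$ submatrix of $A$ with a $d\times n$ submatrix of $B$. Take $t$ bundles. Place their left factors along the diagonal of a block-diagonal $n\times\ell$ matrix, and stack their right factors into an $\ell\times n$ matrix. The product of these two matrices consists of the $t$ required products. Hence $2n/\ell$ multiplications suffice, and each can be set up in $\tilde O(n\ell)$ time.
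\qed
\end{proof}

Suppose that each pair $(i,k)$ has a non-negative weight $f(i,k)$. The weight of a cell $(i,P)$ is $\sum_{k\in P}f(i,k)$. The following procedure splits cells until they are light.

\medskip\noindent
{\bf procedure} $Localize(A,B,E,\ell,f,\theta)$

\noindent
{\em Input:} Boolean $n\times n$ matrices $A,B$, a set $E$ of non-zero entries of their product, a parameter $\ell$, weights $f$, and a threshold $\theta>0$.

\noindent
{\em Output:} a family of row cells whose intervals partition $[n]$ for each row, and for each entry in $E$ the cell of the family in which it lies.
\begin{enumerate}
\item Let the current cells be all row cells of length $\ell$. For each strip, multiply the corresponding submatrices of $A$ and $B$. Assign each entry in $E$ to the cell given by the last strip in which it has a witness.
\item {\bf for} $d=\ell,\ell/2,\dots,2$ {\bf do}
\begin{enumerate}
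\item Let $F$ consist of the current cells of length $d$ and weight greater than $\theta$. Apply Lemma \ref{lem:pack} to their upper halves.
\item Replace each cell in $F$ by its two halves. Assign each of its entries to the upper half if the entry has a witness there, and to the lower half otherwise.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:loc}
Suppose that the total weight is at most $\theta n^2/\ell$, and that the weight of any current cell is available in $\tilde O(1)$ time. Then $Localize$ is correct and takes $\tilde O((n/\ell)M(n,\ell))$ classical time. Every cell that it returns has length one or weight at most $\theta$.
\end{lemma}
\begin{proof}
If $W[i,j]\in P$, then $W[i,j]$ belongs to the upper half of $P$ exactly when this half contains a witness for $(i,j)$. By induction, every entry is assigned to the current cell in which it lies. A current cell of length $d>1$ survives the iteration for $d$ only if its weight is at most $\theta$.

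Step 1 takes $O((n/\ell)(M(n,\ell)+n^2))$ time. In each iteration of Step 2, the cells in $F$ cover disjoint sets of pairs $(i,k)$, and each has weight greater than $\theta$. Hence $|F|\le n^2/\ell$ and Lemma \ref{lem:pack} applies. The rest of an iteration takes $\tilde O(n^2)$ time, and there are $\log_2\ell$ iterations.
\qed
\end{proof}

Running the procedure on $B^t$ and $A^t$ gives {\em column cells} $(j,P)$ with the analogous properties.

\section{The main method: guessing maximum witnesses and searching for wrong guesses}

In this section we use {\em counting weights}. For row cells, $f(i,k)$ is the number of entries $(i,j)\in E$ with $W[i,j]=k$, and the definition for column cells is symmetric. The individual weights are unknown. However, the weight of a current cell is just the number of entries assigned to it. The total weight is at most $n^2$, so Lemma \ref{lem:loc} applies with $\theta=\ell$.

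Each cell will keep a list of indices that have occurred in it as maximum witnesses. Below, $a$ is the number of entries already settled and $b$ is the size of the next batch.

\medskip\noindent
{\bf Algorithm 1}

\noindent
{\em Input:} Boolean $n\times n$ matrices $A,B$, a non-empty set $E$ of non-zero entries of their product, and a parameter $\ell$.

\noindent
{\em Output:} the maximum witnesses for all entries in $E$.
\begin{enumerate}
\item Run $Localize$ for rows and for columns, with counting weights and $\theta=\ell$. If one of the two cells of an entry has length one, report the only index in that cell. Let $e_1,\dots,e_q$ be the remaining entries of $E$.
\item Give each cell an empty list. Set $a\leftarrow0$ and $b\leftarrow1$.
\item {\bf while} $a<q$ {\bf do}
\begin{enumerate}
\item Set $X\leftarrow\{a+1,\dots,\min\{a+b,q\}\}$. For each $t\in X$, find the {\em guess} $g_t$. This is the largest witness for $e_t$ in the lists of its two cells, or $0$ if these lists contain no witness for $e_t$.
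\item Call $(t,k)$ a {\em violation} if $t\in X$, the index $k$ belongs to the strip of $e_t$, and $k$ is a witness for $e_t$ greater than $g_t$. Search for the violation with the smallest $t$ and, subject to that, the largest $k$.
\item If there is no violation, report $g_t$ for $e_t$ for all $t\in X$. Set $a\leftarrow a+|X|$ and $b\leftarrow2b$.
\item Otherwise, let $(t,k)$ be the violation found. Report $g_u$ for $e_u$ for all $a<u<t$, and report $k$ for $e_t$. Append $k$ to the lists of both cells of $e_t$. Set $a\leftarrow t$ and $b\leftarrow1$.
\end{enumerate}
\end{enumerate}

Steps 3(a) and 3(b) are implemented by Fact \ref{fact:dh}. In Step 3(a), a list element $k$ has value $k$ if it is a witness for $e_t$, and value $0$ otherwise. In Step 3(b), the table has $|X|\ell$ positions $(t,k)$. A violation has value $(q+1-t)(n+1)+k$, and all other positions have value $0$.

A run is {\em error-free} if every search returns the true maximum. An entry $e_t$ selected in Step 3(d) is a {\em miss}.

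\begin{lemma}\label{lem:miss}
In an error-free run, Algorithm 1 reports the correct maximum witnesses, and there are at most $\nu(E)$ misses.
\end{lemma}
\begin{proof}
The reports in Step 1 are correct by Lemma \ref{lem:loc}. A guess never exceeds the maximum witness, and the maximum witness belongs to the strip of the entry. Hence $g_t$ is wrong exactly when some $(t,k)$ is a violation. In that case the largest such $k$ is the maximum witness. So the reports in Steps 3(c) and 3(d) are correct.

Suppose that two misses in the same row have the same maximum witness $k$. They lie in the same row cell. The earlier miss appends $k$ to the list of this cell. The later miss is selected in a later iteration, and its guess is computed afresh in that iteration. This guess is therefore $k$, so the entry has no violation, a contradiction. The same argument applies to columns. Thus the misses form a Latin subset of $E$.
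\qed
\end{proof}

\begin{lemma}\label{lem:time}
An error-free run of Algorithm 1 makes $\tilde O(n^2)$ searches and takes
\[
\tilde O\big((n/\ell)M(n,\ell)+\sqrt{\ell\,|E|\,\nu(E)}\big)
\]
time.
\end{lemma}
\begin{proof}
Steps 1 and 2 are within the first term by Lemma \ref{lem:loc}. Divide the iterations of Step 3 into {\em phases}, ending a phase after each miss. By Lemma \ref{lem:miss}, there are at most $\nu(E)+1\le2\nu(E)$ phases.

Consider a phase that settles $m$ entries and whose last iteration has $b=b^*$. The earlier iterations of the phase settle $1+2+\dots+b^*/2=b^*-1$ entries, and the last one settles at least one. Hence $b^*\le m$. The batches of the phase are consecutive and disjoint, and their total size is less than $2b^*\le2m$.

{\em Step 3(b).} In this phase, the searches for violations take $\tilde O(\sqrt{m\ell})$ time. The values of $m$ over all phases add up to $q\le|E|$. By the Cauchy--Schwarz inequality, the total time is $\tilde O(\sqrt{\ell|E|\nu(E)})$.

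{\em Step 3(a).} We first bound the number of guesses made for one entry $e_t$. There is at most one per phase. Suppose that a phase starts with $a$ settled entries, settles $m$ more, and makes a guess for $e_t$ without settling it. Then $t-a<2m$, and so
\[
1\le t-(a+m)<(t-a)/2.
\]
The quantity $t-a$ is initially at most $n^2$ and never increases. Therefore $O(\log n)$ guesses are made for $e_t$.

For a row or column cell $z$, let $h_z$ be the number of entries among $e_1,\dots,e_q$ that lie in it, and let $d_z$ be the final length of its list. If $z$ has length one then $h_z=0$. Otherwise $h_z\le\ell$ by Lemma \ref{lem:loc}. Also $\sum_zh_z=2q$, and $\sum_zd_z\le2\nu(E)$ by Lemma \ref{lem:miss}. All guesses together take $\tilde O(q+\sum_zh_z\sqrt{d_z})$ time, where
\[
\sum_zh_z\sqrt{d_z}\le\sqrt\ell\sum_z\sqrt{h_zd_z}
\le\sqrt{\ell\sum_zh_z\sum_zd_z}\le2\sqrt{\ell|E|\nu(E)}.
\]

The remaining work takes $\tilde O(n^2)$ time. Every iteration settles an entry, and every guess uses at most two searches. Hence there are $O(q\log n)$ searches.
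\qed
\end{proof}

\begin{theorem}\label{theo:general}
Let $A,B$ be Boolean $n\times n$ matrices and let $E\subseteq[n]^2$. In the QRAM model, the maximum witnesses for all non-zero entries in $E$ can be computed almost certainly in time
\[
\tilde O\Big(\min_\ell\big\{(n/\ell)M(n,\ell)+\sqrt{\ell\,s_E\,\nu(E)}\big\}\Big),
\]
where $s_E$ is the number of non-zero entries in $E$. No knowledge of $\nu(E)$ is required.
\end{theorem}
\begin{proof}
For a given $\ell$, compute $C$ from the $n/\ell$ strip products and delete the zero entries from $E$. If any entries remain, run Algorithm 1. Interleave these computations for all $1+\log_2n$ values of $\ell$, and return the output of the first one to finish. The error-free runs make $\tilde O(n^2)$ searches altogether. If each search fails with probability at most $n^{-c-3}$, then for large $n$ all runs are error-free with probability at least $1-n^{-c}$. Lemmas \ref{lem:miss} and \ref{lem:time} complete the proof.
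\qed
\end{proof}

\subsection{The resulting exponents}

We now obtain our main result. Its case $\delta=0$ covers all inputs and gives the exponent of \cite{KL}.

\begin{theorem}\label{theo:main}
Fix $\epsilon>0$ and $0\le\delta\le1/2$. On inputs with $s\nu=O(n^{4-\delta})$, and in particular on inputs with $\nu=O(n^{2-\delta})$, the MW problem can be solved almost certainly in the QRAM model
\begin{enumerate}
\item[(a)] in $O(n^{\varphi(\delta)+\epsilon})$ time, where $\varphi(\delta)=2+(\sqrt{2+\delta^2}-\delta)/4$;
\item[(b)] in $O(n^{2+\lambda/2-\delta/6+\epsilon})$ time if $\delta\le2/5$, where $\omega(1,\lambda,1)=1+1.5\lambda$.
\end{enumerate}
The same bounds hold for a prescribed set $E$ of entries with $s_E\nu(E)=O(n^{4-\delta})$.
\end{theorem}
\begin{proof}
Let $\ell$ be a power of two within a factor of two of $n^r$, where $0\le r\le1$. The two terms in Theorem \ref{theo:general} have exponents at most
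\[
\psi(r)=1-r+\omega(1,r,1)\qquad\text{and}\qquad2+(r-\delta)/2,
\]
up to an arbitrarily small additive constant.

For (a), take $r=(\delta+\sqrt{2+\delta^2})/2$, which lies in $[1/\sqrt2,1]$. Fact \ref{fact:rect} gives $\psi(r)\le2+1/(4r)$, and
\[
\frac1{4r}=\frac{\sqrt{2+\delta^2}-\delta}4=\frac{r-\delta}2.
\]

For (b), note that $\omega(1,\lambda,1)\ge2$ gives $\lambda\ge2/3$, while Fact \ref{fact:rect} gives $\lambda\le1/\sqrt2$. Thus $\psi(\lambda)=2+\lambda/2\ge7/3$, $\psi(1)\le9/4$ and $1-\lambda\le1/3$. By Fact \ref{fact:convex},
\[
\psi(r)\le2+\lambda/2-(r-\lambda)/4\qquad\text{for }\lambda\le r\le1.
\]
Take $r=\lambda+2\delta/3$, which is less than $1$ for $\delta\le2/5$. Both exponents are then at most $2+\lambda/2-\delta/6$.
\qed
\end{proof}

\subsection{Inputs with small and large $\nu$}

Recall that $\mu=\sum_k\min\{a_k,b_k\}$.

\begin{lemma}\label{lem:param}
Let $m$ be the number of ones in the sparser input matrix. Let $w$ be the average number of witnesses over all $n^2$ entries, and let $\Delta$ be the average number of distinct maximum witnesses in a row. Then
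\[
\nu\le\min\{s,\ n\Delta,\ \mu\}\qquad\text{and}\qquad\mu\le\min\{m,\ n^{3/2}\sqrt w\}.
\]
\end{lemma}
\begin{proof}
The bounds $\nu\le s$, $\nu\le n\Delta$ and $\mu\le m$ follow from the definitions. The entries of a Latin set with maximum witness $k$ occupy distinct rows $i$ with $A[i,k]=1$ and distinct columns $j$ with $B[k,j]=1$. So there are at most $\min\{a_k,b_k\}$ of them, and $\nu\le\mu$. Finally, $\sum_ka_kb_k=n^2w$, whence $\mu\le\sum_k\sqrt{a_kb_k}\le\sqrt{n^3w}$.
\qed
\end{proof}

For example, the exponent $9/4$ is attained whenever an average row has $O(\sqrt n)$ distinct maximum witnesses. The sets of these witnesses may differ from row to row and need not be known. The next corollary gives another such class, which includes inputs with $\mu=\Theta(n^2)$.

\begin{corollary}
Let $B$ and $p_1,\dots,p_n\in[0,1]$ be arbitrary. Let the entries of $A$ then be drawn independently, with $\Pr(A[i,k]=1)=p_k$. For each $\epsilon>0$, the MW problem for $A,B$ can be solved in the QRAM model in $O(n^{9/4+\epsilon})$ time, almost certainly over $A$ and the measurements.
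\end{corollary}
\begin{proof}
Call $k$ {\em frequent} if $p_k\ge n^{-1/2}$. By a Chernoff bound, the columns of $A$ with non-frequent indices almost certainly contain at most $2n^{3/2}$ ones. These indices then account for at most $2n^{3/2}$ entries of a Latin set.

Let $h=\lceil(c+3)\sqrt n\ln n\rceil$. Fix $j$, and suppose that more than $h$ frequent indices $k$ satisfy $B[k,j]=1$. A given row of $A$ is zero on the $h$ largest of them with probability at most $n^{-c-3}$. By the union bound, with probability at least $1-n^{-c-1}$ every column of $W$ contains at most $h$ distinct frequent indices. Hence $\nu=O(n^{3/2}\log n)$, and we apply Theorem \ref{theo:general} with $\ell=n$.
\qed
\end{proof}

Large values of $\nu$ force an extremal structure. Call a graph an {\em ordered Ruzsa--Szemer\'edi graph with $n$ matchings} if its edges are partitioned into matchings $L_1,\dots,L_n$ such that each $L_k$ is an induced matching in $L_1\cup\dots\cup L_k$. This notion is due to Behnezhad and Ghafari \cite{BG}. Here we allow matchings of different sizes.

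\begin{lemma}\label{lem:rs}
Every input determines an ordered Ruzsa--Szemer\'edi graph with $2n$ vertices, $n$ matchings and $\nu$ edges. There are inputs with $\nu=n^{2-o(1)}$.
\end{lemma}
\begin{proof}
Regard a largest Latin set as a bipartite graph on the rows and columns. Let $L_k$ consist of its entries with maximum witness $k$. This is a matching. If $(i,j)$ and $(i',j')$ are distinct edges of $L_k$, then $k$ is a witness for $(i,j')$. So $(i,j')$ belongs to no $L_{k'}$ with $k'<k$. It does not belong to the matching $L_k$ either.

Ruzsa and Szemer\'edi \cite{RS} constructed tripartite graphs with parts $I,K,J$ of size $n$ and with $n^{2-o(1)}$ triangles, in which every edge lies in exactly one triangle. Let $A$ and $B$ be the adjacency matrices between $I,K$ and between $K,J$. An edge between $I$ and $J$ has exactly one witness, the third vertex of its triangle. Since the triangles are edge-disjoint, these edges form a Latin set.
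\qed
\end{proof}

\section{A quantum algorithm for MW without QRAM}

The searches of Algorithm 1 depend on one another, and each needs random access to a large table. In the gate model we fix the lists in advance instead. All searches can then run together and share the cost of reading the input.

Let $K=\{k\in[n]:a_k\le b_k\}$. For row cells, let $(i,k)$ have weight $1$ if $k\in K$ and $A[i,k]=1$. For column cells, let $(j,k)$ have weight $1$ if $k\notin K$ and $B[k,j]=1$. All other weights are $0$. The row and column weights add up to $\mu$. We assume that $\mu>0$, since otherwise $C$ is zero.

\medskip\noindent
{\bf Algorithm 2}

\noindent
{\em Input:} Boolean $n\times n$ matrices $A,B$, and a parameter $\ell$.

\noindent
{\em Output:} the maximum witnesses for all non-zero entries of their product.
\begin{enumerate}
\item Compute the set $E$ of non-zero entries from the strip products.
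\item Run $Localize$ for rows and for columns, with the weights above and $\theta=\mu\ell/n^2$.
\item For each resulting cell, list the indices of weight $1$ in it.
\item Simultaneously for all entries in $E$, find the largest witness in each of the two lists of the entry. Report the largest witness found for the entry.
\end{enumerate}

\begin{lemma}\label{lem:gate}
Algorithm 2 solves the MW problem almost certainly in the gate model in $\tilde O((n/\ell)M(n,\ell)+n\sqrt{\ell\mu})$ time.
\end{lemma}
\begin{proof}
Let $k=W[i,j]$. If $k\in K$, then $k$ is listed in the row cell of $(i,j)$. Otherwise it is listed in the column cell. This proves correctness. The weights of cells are available from prefix sums, so Steps 1--3 take $\tilde O((n/\ell)M(n,\ell))$ classical time by Lemma \ref{lem:loc}.

Let $D$ be the least power of two not smaller than $\max\{2,\theta\}$. By Lemma \ref{lem:loc}, every list has length at most $D$. Write $A$, $B$ and the concatenation of all lists into a table of $O(n^2)$ words, held by qubits in a basis state.

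Step 4 consists of at most $2n^2$ searches. By binary search, each reduces to $O(\log n)$ questions of the following form: does the given list contain a witness for $(i,j)$ that is at least $\tau$? We answer one question for every search at the same time.

Each search has its own register ranging over $[D]$. Position $x$ is marked if the list has an $x$-th element $k$, and this element satisfies $k\ge\tau$ and $A[i,k]=B[k,j]=1$. The values $i,j,\tau$ and the address and length of the list are classical. Three applications of Fact \ref{fact:lookup} fetch $k$, $A[i,k]$ and $B[k,j]$ for all searches at once. A position beyond the end of its list reads a dummy word. Each search then applies its own phase flip, and the look-ups and auxiliary computations are undone. Together with the reflections about the uniform superpositions, this takes $\tilde O(n^2)$ gates. The table and the ancillas return to their initial basis states. Thus the combined operation is the tensor product of the Grover iterations of the individual searches.

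Draw one number of iterations as in Fact \ref{fact:bbht} and use it for all searches. Measure the registers and check the results classically. Each search that has a marked position finds one with probability at least $1/4$. After $O(\log n)$ independent repetitions, all questions are answered correctly almost certainly, by the union bound. Hence Step 4 takes $\tilde O(n^2\sqrt D)=\tilde O(n^2+n\sqrt{\ell\mu})$ time.
\qed
\end{proof}

\begin{theorem}\label{theo:gate}
Fix $\epsilon>0$. In the gate model, the MW problem can be solved almost certainly on every input in $O(n^{2+\lambda/2+\epsilon})$ time, and hence in $O(n^{2.3536})$ time. On inputs with $\mu=O(n^{2-\delta})$, where $0\le\delta\le1/2$, the bounds (a) and (b) of Theorem \ref{theo:main} hold in the gate model.
\end{theorem}
\begin{proof}
If $\mu=O(n^{2-\delta})$ and $\ell=\Theta(n^r)$, the two terms in Lemma \ref{lem:gate} have the exponents analyzed in the proof of Theorem \ref{theo:main}. Every input satisfies the hypothesis with $\delta=0$.
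\qed
\end{proof}

Lemma \ref{lem:param} turns this into bounds in terms of familiar input parameters.

\begin{corollary}
Fix $\epsilon>0$ and $0\le\delta\le1/2$. Suppose that one input matrix has $O(n^{2-\delta})$ ones, or that the average number of witnesses per entry is $O(n^{1-2\delta})$. Then the MW problem can be solved almost certainly in the gate model in $O(n^{\varphi(\delta)+\epsilon})$ time.
\end{corollary}

For a matrix with $n^{2-\delta}$ ones, the input-sensitive QRAM algorithm of \cite{KL} has exponent $5/2-\delta/2$. For all $0<\delta<1/2$, the exponent $\varphi(\delta)$ is smaller than both this value and $2+\sqrt2/4$.

\section{Applications}

Shapira, Yuster and Zwick showed by classical reductions that the all-pairs bottleneck paths problem in directed vertex-weighted graphs has the same complexity as MW, up to constant factors \cite[Theorem 2]{SYZ}. Theorem \ref{theo:gate} therefore removes QRAM from the corresponding result of \cite{KL}.

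\begin{corollary}
The all-pairs bottleneck paths problem in directed vertex-weighted graphs on $n$ vertices can be solved almost certainly in the gate model in $O(n^{2.3536})$ time.
\end{corollary}

For the heaviest triangle problem of \cite{VWY}, the parameter $\nu(E)$ can be bounded independently of the weights.

\begin{theorem}
Fix $\epsilon>0$ and $0\le\delta\le1/2$. Let $G$ be an undirected vertex-weighted graph with $n$ vertices, $m$ edges and at most $t$ pairwise edge-disjoint triangles, where $mt=O(n^{4-\delta})$. In the QRAM model, a heaviest triangle through each edge that lies in a triangle can be found almost certainly in $O(n^{\varphi(\delta)+\epsilon})$ time.
\end{theorem}
\begin{proof}
Number the vertices by non-decreasing weight. Let $A=B$ be the adjacency matrix, and let $E$ consist of the edges $(i,j)$ with $i<j$. The maximum witnesses for $E$ give the required triangles.

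Each entry $(i,j)$ of a Latin subset of $E$ gives a triangle $\{i,j,k\}$ with $k=W[i,j]$. An edge of $G$ occurs at most once as $\{i,j\}$, at most twice as $\{i,k\}$ and at most twice as $\{k,j\}$. A maximal family of edge-disjoint triangles has at most $3t$ edges, and every triangle contains one of them. Hence $\nu(E)\le15t$, and Theorem \ref{theo:main} applies.
\qed
\end{proof}

\section{Final remarks}

It remains open whether the exponent $2+\lambda/2$ can be lowered for all inputs. By Theorem \ref{theo:main}, it would suffice to do so for inputs with $\nu\ge n^{2-\delta}$, for any one fixed $\delta>0$. Lemma \ref{lem:rs} shows that such inputs exist and that each carries a dense ordered Ruzsa--Szemer\'edi graph. We have not been able to exploit this structure in general.

Our two improvements are only partly combined. In the gate model, the running time depends on $\mu$, which can be much larger than $\nu$. For instance, suppose that $A[i,k]=1$ exactly when $k\le i$, and that $B=A^t$. Then $W[i,j]=\min\{i,j\}$, so $\nu\le2n$ while $\mu=\Theta(n^2)$. We do not know whether the bound (\ref{eq:new}) can be attained without QRAM.

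\end{document}
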